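# Limits of Precision-weighted Regularization in Sparse High-dimensional Multivariate Regression, with Application to Fractional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** We study square-root LASSO estimators that weight $p$ correlated responses by their precision matrix. The errors are Gaussian with a known correlation matrix, the covariates are orthogonal and fixed in number, and at most $s$ coefficients are nonzero, where $3\le s\le p/4$. Thresholding, which ignores the correlation, has squared-error risk of order $s\log(p/s)$. In the worst case over correlation matrices, we show that the best fixed sign-invariant convex penalty has risk of order exactly $\min(p,p^{1/2}s^{3/2})$. Adaptive weights computed separately for each response can lower this to $\min(p,p^{1/3}s^{4/3})$, and no further. The second rate is attained with an independent pilot sample, and up to logarithmic factors without one. Both lower bounds allow the tuning parameter to be chosen with knowledge of the truth. The upper bounds need no eigenvalue or compatibility condition. For fractional Gaussian noise with Hurst parameter $0.9$, every fixed sign-invariant convex penalty has worst-case risk of order at least $\min(p,s^{2.6})$.

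**Keywords.** Adaptive weights; Correlated responses; Lower bound; Oracle inequality; Weighted square-root LASSO.

## 1 Introduction

Studies of molecular markers often regress many correlated outcomes on a few covariates. A common strategy is to weight the residuals by the precision matrix and add a sparsity penalty (Rothman et al. 2010; Sofer et al. 2014; Perrot-Dockès et al. 2018). For linear unbiased estimation, the Gauss–Markov theorem guarantees that such weighting never hurts. This article determines how much it can hurt a penalized estimator.

Our starting point is the weighted square-root LASSO of Zhang et al. (2017). It combines precision weighting with penalty weights taken from a ridge estimator. Their Theorem 1 is stated with the prediction norm and compatibility factor of the *unwhitened* design, which do not involve the error covariance. Identity (6.5) in their proof holds for the *whitened* design, so their argument gives a different bound, one that does depend on the covariance. This raises two questions: (1) what is the best bound in the unwhitened norm that holds for every covariance; and (2) how much can the penalty weights improve it?

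The closest work on the first question is Pathak and Ma (2024). For designs whose smallest singular value is bounded below, they showed that thresholded least squares is rate optimal, while the optimally tuned LASSO can have risk of order at least $\sqrt{ps}$. They gave no matching upper bound for the LASSO. Their design is diagonal, so suitable fixed weights remove the loss. Zhang, Wainwright and Jordan (2017) used $2\times2$ blocks to prove a slow prediction rate for separable convex penalties that do not depend on the responses. Bellec (2018) isolated two sources of error of convex estimators, the noise barrier and the large signal bias. Our lower bounds balance the same two effects.

On the second question, van de Geer et al. (2011) analyzed the adaptive LASSO of Zou (2006) under restricted eigenvalue conditions. Pötscher and Schneider (2009) studied its uniform behavior in fixed dimension. We are not aware of a sharp high-dimensional rate for data-driven weights under arbitrary correlation.

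We answer both questions for Gaussian errors with known correlation and orthogonal covariates. Table 1 gives the orders of the worst-case risk over all correlation matrices, for $3\le s\le p/4$. Its first row is known, and the other two are proved here.

**Table 1.** Worst-case risk. Least squares has risk of order $p$.

| Method | Risk | Risk is $o(p)$ if and only if |
|---|---|---|
| Thresholding, correlation ignored | $s\log(p/s)$ | $s=o(p)$ |
| Precision weighting, best fixed sign-invariant convex penalty | $\min(p,\,p^{1/2}s^{3/2})$ | $s=o(p^{1/3})$ |
| Precision weighting, best response-wise adaptive weights (pilot sample allowed) | $\min(p,\,p^{1/3}s^{4/3})$ | $s=o(p^{1/2})$ |

The upper bounds cannot come from the usual argument, in which the tuning parameter dominates the score. Over all correlation matrices, the score can have arbitrarily large variance. We instead control each set of null coefficients by a profile likelihood ratio.

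Section 2 describes the model and the two classes of penalties. Section 3 gives the sharp rates, including their dependence on a sparse eigenvalue of the correlation matrix. Section 4 treats fractional Gaussian noise, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Model and Estimation

Consider the model
$$Y_i=BX_i+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $Y_i\in\mathbb R^p$, the $X_i\in\mathbb R^q$ are fixed, and the $\epsilon_i$ are independent $N(0,\Sigma)$. Here $\Sigma$ is a known nonsingular correlation matrix and $\Omega=\Sigma^{-1}$. Stack the rows of $B$ into $\beta\in\mathbb R^d$, $d=pq$, and suppose that $\beta$ has at most $s$ nonzero entries. Put $N=np$.

Throughout, $q$ is fixed, $n\ge2q$, and $\sum_iX_iX_i'=NI_q$. With this scaling, the prediction norm defined by Zhang et al. (2017) is the Euclidean norm, and their compatibility factor and restricted eigenvalue equal one. The loss is
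$$L(\hat\beta)=\sum_{i=1}^n\|(\hat B-B)X_i\|_2^2=N\|\hat\beta-\beta\|_2^2 .$$
The letters $c,C$ denote positive constants that depend at most on $q$, unless stated otherwise.

For a penalty $P$ and $\lambda\ge0$, define
$$\hat\beta_\lambda=\arg\min_{\beta}\Big\{\sqrt{Q(\beta)}+\lambda P(\beta)\Big\},\qquad Q(\beta)=\frac1N\sum_{i=1}^n(Y_i-BX_i)'\Omega(Y_i-BX_i). \tag{2.2}$$
We consider two classes of finite nonnegative penalties. Both may depend on $\Sigma$, $s$ and the covariates.

*Fixed penalties.* $P$ is convex, is unchanged when any coordinate changes sign, and does not depend on the responses. Examples are the $\ell_1$ norm with known weights, the elastic net, SLOPE, and the group LASSO with any groups.

*Adaptive penalties.* $P(\beta)=\sum_jP_j(|\beta_j|)$, where each $P_j$ is convex and nondecreasing. The function $P_j$ may depend measurably on the observations of the response to which $\beta_j$ belongs. It may also use that response in an independent replicate of (2.1), called a pilot sample.

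The lower bounds concern the loss under the best tuning in hindsight,
$$L^*(P)=\inf_{\lambda\ge0}L(\hat\beta_\lambda),$$
so they cover cross-validation. They also cover the ridge weights of Zhang et al. (2017). In our design, ridge is a scalar multiple of least squares, and any common factor in the weights is absorbed into $\lambda$.

It is convenient to rescale. Let $\theta=\sqrt N\beta$, $\hat\theta=\sqrt N\hat\beta_\lambda$ and $u=\hat\theta-\theta$, so that $L(\hat\beta_\lambda)=\|u\|_2^2$. Let $Z$ be $\sqrt N$ times the least squares estimator. Then
$$Z=\theta+z,\qquad z\sim N(0,V),\qquad V=\Sigma\otimes I_q .$$
Write $\|x\|_V^2=x'V^{-1}x$. We have $NQ(x/\sqrt N)=R+\|Z-x\|_V^2$, where $R\sim\chi^2_{(n-q)p}$. Since $R>0$ almost surely, the minimizer in (2.2) is unique. Regarding $P$ as a function of $\theta$, it satisfies
$$g:=V^{-1}(z-u)\in t\,\partial P(\hat\theta)\quad\text{for some }t\ge0. \tag{2.3}$$
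For $P(\beta)=\sum_jw_j|\beta_j|$ and $\lambda=\ell/\sqrt N$, the optimality conditions show that $u$ minimizes
$$x\mapsto\tfrac12\|x-z\|_V^2+\hat\rho\,\ell\sum_jw_j|\theta_j+x_j|,\qquad \hat\rho=\sqrt{Q(\hat\beta_\lambda)}. \tag{2.4}$$

Let $\phi_s(V)=\max_{|T|\le s}\lambda_{\max}(V_{TT})$, and note that $\phi_s(V)=\phi_s(\Sigma)\le s$. Let $\mathcal C(s,\phi)$ be the set of nonsingular correlation matrices with $\phi_s(\Sigma)\le\phi$. Thus $\mathcal C(s,s)$ contains all of them.

There are two benchmarks. Least squares has risk $d$. Soft thresholding of $Z$ has risk at most $Cs\log(ed/s)$ for every $\Sigma$, and this order is minimax when $\Sigma=I_p$ (see Pathak and Ma 2024, Theorems 1 and 2).

## 3 Theoretical results

In the three lemmas below, $d\ge2$, $V$ is any $d\times d$ positive definite matrix with $V_{jj}\le1$, and $z\sim N(0,V)$. The first lemma bounds a profile likelihood ratio in the presence of a symmetric convex penalty.

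**Lemma 1.** *Let $\psi:\mathbb R^d\to[0,\infty]$ be even, convex and lower semicontinuous, with $\psi(0)=0$. Put $F(x)=\frac12\|x-z\|_V^2+\psi(x)$ and $G_J=\min_{x_J=0}F(x)-\min_xF(x)$. Then, for every index set $J$ and every $t>0$,*
$$\mathbb EG_J\le|J|/2,\qquad \mathbb P(G_J>|J|+2t)\le e^{-t}.$$

The next lemma bounds every approximate solution of the problem with no signal.

**Lemma 2.** *Suppose $\phi_s(V)\le\phi$. Fix a set $S$ of size $s$ and numbers $\ell_j\ge0$ that are positive for $j\notin S$. Define*
$$F_\rho(x)=\tfrac12\|x-z\|_V^2+\rho\sum_j\ell_j|x_j|,$$
$$A=d^{2/3}\Big(\sum_{j\notin S}\ell_j^{-6}\Big)^{1/3},\qquad A_s=\max_{T\subset S^c,\,|T|\le s}\sum_{j\in T}\ell_j^{-2}.$$
*With probability at least $1-Cd^{-20}$, the following holds for all $\rho\in[1/2,d]$ and all $x\in\mathbb R^d$, with $D=F_\rho(x)-\min F_\rho$:*
$$\|x_S\|_2^2\le C(s+\phi\log d+\phi D),\qquad \|x_{S^c}\|_2^2\le C\Big(A+\phi+\phi D+\frac{A_sD^2}{s^2}\Big).$$

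The third lemma gives lower bounds for fixed penalties.

**Lemma 3.** *Let $\mathcal V$ be a finite family of nonnegative $s$-sparse vectors with $\|v\|_1=1$ and $\|V^{-1}v\|_2\le\delta$, and let $\bar v$ be their average. Suppose that $\lambda_{\max}(V^{-1})\le\omega$, that $(V^{-1})_{jj}\ge c_0\omega$ on the support of $\bar v$, and that $\|\bar v\|_2^2\le1/(c_0p)$. Then for every fixed penalty $P$ there is an $s$-sparse $\theta$ such that, with probability at least $c$, every $u$ satisfying (2.3) has*
$$\|u\|_2^2\ge c\min(p/\omega,\ \omega/\delta^2).$$
*Here $c$ depends only on $c_0$.*

We now return to model (2.1). For $3\le\phi\le s\le p/4$, define
$$r_1=\min\big\{p,\ \phi\sqrt{ps}\big\},\qquad r_2=\min\big\{p,\ p^{1/3}(\phi s)^{2/3}\big\}.$$
The first theorem shows that $r_1$ is the exact rate for fixed penalties, and that unit weights attain it.

**Theorem 1.** *Assume the setting of Section 2, and let $3\le\phi\le s\le p/4$.*

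*(a) Let $P(\beta)=\|\beta\|_1$ and $\lambda=\ell/\sqrt N$, where $0<\ell^2\le p/(2\phi s)$. For every $\Sigma\in\mathcal C(s,\phi)$ and every $s$-sparse $\beta$,*
$$\mathbb EL(\hat\beta_\lambda)\le C\big(p/\ell^2+\ell^2\phi^2s\big).$$
*In particular, the risk is at most $Cr_1$ if we take $\ell=\{p/(\phi^2s)\}^{1/4}$ when $\phi^2s\le p$, and $\ell=0$ otherwise.*

*(b) There is a correlation matrix $\Sigma$ with $\lambda_{\max}(\Sigma)\le\phi$ such that every fixed penalty $P$ satisfies*
$$\sup_{\|\beta\|_0\le s}\mathbb EL^*(P)\ge cr_1 .$$

For the adaptive case, take a preliminary estimator $\tilde Z$ of $\theta$ and a level $\tau\ge1$. We use the penalty $\sum_jw_j|\beta_j|$ and $\lambda=\ell/\sqrt N$, with
$$w_j=\frac1{\max(\tau,|\tilde Z_j|)},\qquad \ell=\Big(\frac{p\tau^2}{\phi s}\Big)^{1/3}\mathbf 1\{\tau\phi s\le p\}. \tag{3.1}$$

**Theorem 2.** *Assume the setting of Section 2, and let $3\le\phi\le s\le p/4$.*

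*(a) Let $\Sigma\in\mathcal C(s,\phi)$ and let $\beta$ be $s$-sparse. If $\tilde Z$ is the copy of $Z$ from a pilot sample and $\tau=1$, then (3.1) gives*
$$\mathbb EL(\hat\beta_\lambda)\le Cr_2 .$$
*If $\tilde Z=Z$ and $\tau^2=42\log d$, so that no pilot sample is used, then*
$$\mathbb EL(\hat\beta_\lambda)\le C\big\{(p\log p)^{1/3}(\phi s)^{2/3}+s\log p\big\}.$$

*(b) There is a correlation matrix $\Sigma$ with $\lambda_{\max}(\Sigma)\le\phi$ such that every adaptive penalty $P$, with or without a pilot sample, satisfies*
$$\sup_{\|\beta\|_0\le s}\mathbb EL^*(P)\ge cr_2 .$$

**Remark 1.** Taking $\phi=s$ gives Table 1. The loss is polynomial even for $s=\phi=3$, where the three rates are $\log p$, $p^{1/2}$ and $p^{1/3}$. The weights (3.1) are a truncated form of Zou's reciprocal weights. By Theorem 2(b), no other response-wise weight function improves the exponent $1/3$.

**Remark 2.** The only properties of $V$ used for Theorem 1(a) are $V_{jj}\le1$ and $\phi_s(V)\le\phi$, and any $\phi\ge1$ is allowed there. With $\hat\rho$ replaced by $1$, the proof applies to the ordinary LASSO in any full-rank Gaussian linear model whose least squares estimator has such a covariance $V$. It gives risk at most $C\min(d,\phi\sqrt{ds})$.

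For $V\preceq I_d$, this shows that the lower bound $\sqrt{ds}$ of Pathak and Ma (2024) is sharp. They also consider the larger class in which only the diagonal of $V$ is bounded. Our lower bounds use only (2.3), so the exact rate of the LASSO on that class is $\min(d,\sqrt{ds^3})$ for $3\le s\le d/4$.

**Remark 3.** Zhang et al. (2017) recommend $\lambda=(\eta/W_{\min})\sqrt{\log d/N}$, where $W_{\min}$ is the smallest ridge weight. This gives $\ell w_j=\eta\sqrt{\log d}\,\|Z\|_\infty/|Z_j|$, and the resulting risk is unbounded even when $\Sigma=I_p$. Indeed, take $\theta=(M^3,M,0,\dots,0)'$. By (2.4) and $\hat\rho^2\ge R/N$, we have $\hat\theta_2=0$ with probability tending to one as $M\to\infty$. The scaling (3.1) avoids this.

## 4 Application to fractional Gaussian noise

The matrices behind the lower bounds above are specially constructed. A polynomial loss also occurs for a standard long-memory covariance,
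$$\Sigma_{jk}=\tfrac12\big(|j-k+1|^{2H}-2|j-k|^{2H}+|j-k-1|^{2H}\big). \tag{4.1}$$
With $H=0.9$, this is Case (b) in the simulations of Zhang et al. (2017).

**Theorem 3.** *Assume the setting of Section 2 with $\Sigma$ given by (4.1), $3/4\le H<1$ and $3\le s\le p/4$. For every fixed penalty $P$ there is an $s$-sparse $\beta$ such that*
$$\mathbb P\big\{L^*(P)\ge c\min(p,s^{4H-1})\big\}\ge c,$$
*where $c>0$ depends only on $H$.*

It follows that the whitened quantities are really needed in Theorem 1 of Zhang et al. (2017). Take unit weights, $H=0.9$ and $s=\lfloor p^{1/3}\rfloor$, and let $p\to\infty$. The matrix $\Omega$ has bounded norm, so the event in their Lemma 1 has probability tending to one when their constant $a$ is large. Their other conditions hold with probability tending to one, since $\lambda\sqrt s\to0$ and $Q(\beta)\to1$. In the unwhitened norm, their theorem would then give $L=O(s\log p)$. Theorem 3 gives $L\ge cs^{2.6}$ with probability bounded away from zero.

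## 5 Concluding remarks

We determined the worst-case risk of precision-weighted regularization for fixed sign-invariant convex penalties and for response-wise adaptive weights. Adaptive weights lower the exponent of $p$ from $1/2$ to $1/3$, but they do not recover the rate of thresholding. These are worst-case statements, and precision weighting can still help for particular covariances and signals.

Several questions remain. First, without a pilot sample, the two bounds in Theorem 2 differ by logarithmic factors. Second, the upper bounds assume that $\Sigma$ is known, and the optimal tuning uses $s$. Third, the lower bounds do not cover nonconvex penalties, penalties that are not sign-invariant, or weights whose relative sizes pool information across responses. It would be interesting to know whether, for every $\Sigma$, some convex penalty in (2.2) attains the thresholding rate.

## Appendix

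We use two Gaussian inequalities (Boucheron et al. 2013, Theorems 3.20 and 5.6). If $f$ is $1$-Lipschitz for $\|\cdot\|_V$, then $\operatorname{Var}f(z)\le1$ and $\mathbb P\{f(z)>\mathbb Ef(z)+\sqrt{2t}\}\le e^{-t}$. Also, since $(a'x)^2\le a'Va\,\|x\|_V^2$,
$$|x_j|\le\|x\|_V,\qquad \|x_T\|_2^2\le\phi\|x\|_V^2\quad\text{for }|T|\le s. \tag{A.1}$$

Let $F$ be as in Lemma 1, with minimizer $\hat x=\hat x(z)$, and work in the inner product of $\|\cdot\|_V$. The map $\hat x$ is $1$-Lipschitz, and $\min F$ is continuously differentiable in $z$ with gradient $z-\hat x$ (Moreau 1965). By strong convexity,
$$F(x)-\min F\ge\tfrac12\|x-\hat x\|_V^2. \tag{A.2}$$
Gaussian concentration for penalized least squares is used in Bellec and Tsybakov (2017). Comparing ordered entries with functions of $\log(ed/k)$ is a device from Bellec et al. (2018).

**Proof of Lemma 1.** Let $\hat x^J$ minimize $F$ subject to $x_J=0$. Then $\nabla G_J=\hat x-\hat x^J$, so (A.2) gives $\|\nabla G_J\|_V^2\le2G_J$. Hence $\sqrt{2G_J+\varepsilon}$ is $1$-Lipschitz for every $\varepsilon>0$, and so is $\sqrt{2G_J}$.

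Let $J=\{j\}$ and consider the signed root $U=\operatorname{sgn}(\hat x_j)\sqrt{2G_J}$. If $\hat x_j=0$ then $G_J=0$, so $U^2=2G_J$ everywhere. If $\hat x_j$ has opposite signs at two points, it vanishes somewhere on the segment between them, and $G_J$ vanishes there too. Therefore $U$ is $1$-Lipschitz. It is odd in $z$ because $\psi$ is even. Thus $2\mathbb EG_J=\operatorname{Var}U\le1$.

For general $J$, impose the constraints $x_j=0$ one at a time. Each constraint can be absorbed into $\psi$ without violating the hypotheses, so each raises the expected minimum by at most $1/2$. This gives $\mathbb EG_J\le|J|/2$. By concentration, $\sqrt{2G_J}\le\sqrt{|J|}+\sqrt{2t}$ with probability at least $1-e^{-t}$, which gives the tail bound. Q.E.D. □

**Proof of Lemma 2.** Let $x^\rho$ minimize $F_\rho$. Let $\mathcal G$ consist of the points $1/2+k/d$, $k=0,1,\dots$, that lie in $[1/2,d]$, so that $|\mathcal G|\le d^2$. For $J\subset S^c$, let $G_{J,\rho}$ be the quantity of Lemma 1 for $\psi(x)=\rho\sum_{j\notin J}\ell_j|x_j|$. With probability at least $1-Cd^{-20}$, for all $\rho\in\mathcal G$ and all nonempty $J\subset S^c$,
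$$G_{J,\rho}\le C|J|\log\frac{ed}{|J|},\qquad \|x^\rho_S\|_2^2\le C(s+\phi\log d),\qquad\|z\|_V^2\le Cd. \tag{A.3}$$

For the first bound, apply Lemma 1 with $t=24k\log(ed/k)$ to the at most $(ed/k)^k$ sets of size $k$, and use $k\log(ed/k)\ge\log(ed)$. For the second, each $x^\rho_j$ is odd and $1$-Lipschitz by (A.1), so $\mathbb E\|x_S^\rho\|_2^2\le s$. Moreover $\|x_S^\rho\|_2$ is $\sqrt\phi$-Lipschitz, so concentration applies. The third is a chi-square tail bound. We work on the event (A.3).

Let $\rho'$ be the largest grid point not exceeding $\rho$. Then $F_{\rho'}\le F_\rho\le(1+2/d)F_{\rho'}$ and $\min F_{\rho'}\le F_{\rho'}(0)\le Cd$. Hence $F_{\rho'}(x)-\min F_{\rho'}\le D+C$. By (A.1) and (A.2),
$$\|(x-x^{\rho'})_T\|_2^2\le2\phi(D+C)\quad\text{whenever }|T|\le s. \tag{A.4}$$
With $T=S$, this proves the first claim.

For $J\subset S^c$, let $F^{-J}$ be $F_{\rho'}$ without the penalty terms on $J$. Then
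$$\min F^{-J}+\rho'\sum_{j\in J}\ell_j|x_j|\le F_{\rho'}(x)\le\min_{y_J=0}F^{-J}(y)+D+C.$$
Therefore $\rho'\sum_{j\in J}\ell_j|x_j|\le G_{J,\rho'}+D+C$. List $S^c$ as $j(1),j(2),\dots$ in decreasing order of $\ell_j|x_j|$, and take $J=\{j(1),\dots,j(k)\}$. This gives
$$|x_{j(k)}|\le\ell_{j(k)}^{-1}\big\{C\log(ed/k)+2D/k\big\}. \tag{A.5}$$

Since $\sum_{k\le d}\log^3(ed/k)\le Cd$, Hölder's inequality gives $\sum_k\ell_{j(k)}^{-2}\log^2(ed/k)\le CA$. Splitting the indices $k>s$ into consecutive groups of size $s$ gives $\sum_{k>s}k^{-2}\ell_{j(k)}^{-2}\le2A_s/s^2$. Hence
$$\sum_{k>s}x_{j(k)}^2\le C(A+A_sD^2/s^2).$$
Applying (A.5) to $x^{\rho'}$, with its own ordering and $D=0$, gives $\|x^{\rho'}_{S^c}\|_2^2\le CA$. The remaining coordinates $x_{j(k)}$, $k\le s$, are now controlled by (A.4). Q.E.D. □

**Proof of Lemma 3.** Let $M$ be large, choose $v\in\mathcal V$ maximizing $P(Mv)$, and set $\theta=2Mv$. Let $u$ and $g$ satisfy (2.3). Let $v_{\min}$ be the smallest nonzero entry in the family. We may assume $\|u\|_2\le Mv_{\min}$, since otherwise the conclusion holds for large $M$. Then $|\hat\theta_j|\ge Mv_j$ for all $j$.

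A convex sign-invariant function is nondecreasing in the absolute value of each coordinate. Hence $P(\hat\theta)\ge P(Mv)\ge P(M\bar v)=P(x)$, where $x_j=\pm M\bar v_j$ has the sign of $g_j$. The subgradient inequality gives $g'x\le g'\hat\theta$, that is,
$$\sum_j\bar v_j|g_j|\le2g'v+g'u/M.$$
Substitute $g=V^{-1}z-V^{-1}u$ and use $g'u\le\|z\|_V^2/4$. With $W=\sum_j\bar v_j|(V^{-1}z)_j|$, we obtain
$$(2\delta+\omega\|\bar v\|_2)\|u\|_2\ge W-2v'V^{-1}z-\|z\|_V^2/(4M). \tag{A.6}$$

We have $\mathbb EW\ge\sqrt{2c_0\omega/\pi}$ and $\mathbb EW^2\le\omega$. The Paley–Zygmund inequality gives $\mathbb P(W\ge\mathbb EW/2)\ge c_0/(2\pi)$. So for large $M$, the event
$$\{W\ge\mathbb EW/2,\ \ \|z\|_V^2\le M\,\mathbb EW\}$$
has probability at least $c_0/7$. It is symmetric in $z$, so its intersection with $\{v'V^{-1}z\le0\}$ has probability at least $c_0/14$. There the right side of (A.6) is at least $\mathbb EW/4$, and hence $\|u\|_2\ge c\sqrt\omega/(\delta+\omega/\sqrt p)$. Q.E.D. □

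**Preliminaries for the upper bounds.** When $\ell=0$ the risk is $d$, which is within the stated bounds. So let $\ell>0$. Fix a set $S$ of size $s$ containing the support of $\theta$. Put $\rho_*=\sqrt{Q(\beta)}$, so that $N\rho_*^2\sim\chi_N^2$. Comparing the objective (2.2) at $\hat\beta_\lambda$ and at $\beta$ gives
$$\hat\rho\le\rho_*+\frac\ell N\sum_{j\in S}w_j\big(|\theta_j|-|\hat\theta_j|\big). \tag{A.7}$$

In each case below, $\ell w_j\le d$ for all $j$, and we will deduce from (A.7) that $\mathbb E\hat\rho^{20}\le C$. Then $\mathbb P(\hat\rho>d)\le Cd^{-20}$. Since $n\ge2q$, also $\mathbb P(\hat\rho<1/2)\le\mathbb P(R<N/4)\le e^{-cN}\le Cd^{-20}$.

Moreover $u=z-Vg$ with $|g_j|\le\hat\rho d$, so $\mathbb E\|u\|_2^4\le Cd^{10}$. By the Cauchy–Schwarz inequality, events of probability $Cd^{-20}$ contribute at most $C$ to the risk. We may therefore apply Lemma 2 with $\rho=\hat\rho$ and $x=u$.

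Finally, if the objective (2.4) is written as $F_{\hat\rho}+h$, the optimality of $u$ gives
$$D=F_{\hat\rho}(u)-\min F_{\hat\rho}\le h(x^{\hat\rho})-h(u). \tag{A.8}$$

**Proof of Theorem 1.** (a) By (A.1), $\|u_S\|_1\le\sqrt{\phi s}\,\|u\|_V\le\sqrt{\phi sN}(\rho_*+\hat\rho)$. Since $\ell^2\phi s\le N/4$, inequality (A.7) gives $\hat\rho\le3\rho_*$.

Use Lemma 2 with all $\ell_j=\ell$, so that $A\le d/\ell^2$ and $A_s\le s/\ell^2$. Here $h(x)=\hat\rho\ell\sum_{j\in S}(|\theta_j+x_j|-|x_j|)$, which is $2\hat\rho\ell\sqrt{\phi s}$-Lipschitz for $\|\cdot\|_V$. By (A.8) and (A.2), $D\le2\hat\rho\ell\sqrt{2\phi sD}$, so $D\le8\hat\rho^2\ell^2\phi s$. Thus
$$\|u\|_2^2\le C\big\{d/\ell^2+s+\phi\log d+(\hat\rho^2+\hat\rho^4)\ell^2\phi^2s\big\}.$$
Take expectations, and note that $s+\phi\log d\le C\phi\sqrt{ps}\le C(p/\ell^2+\ell^2\phi^2s)$. The particular choice of $\ell$ is admissible because $\sqrt{ps}\le p/2$.

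(b) Let $m=\lfloor\phi\rfloor$ and $\varepsilon^2=\min(1/2,\phi\sqrt{s/p})$. Let $\Sigma$ have $\lfloor p/m\rfloor$ diagonal blocks equal to $(1-\varepsilon^2)\mathbf 1\mathbf 1'+\varepsilon^2I_m$, completed by an identity block. Then $\lambda_{\max}(\Sigma)\le\phi$ and $\lambda_{\max}(\Omega)=\varepsilon^{-2}$. Within the blocks, $\Omega_{jj}\ge\varepsilon^{-2}/2$.

Let $\mathcal V$ consist of the uniform probability vectors on unions of $\lfloor s/m\rfloor$ blocks, placed on the coefficients of the first covariate. Each has at least $s/2$ nonzero entries and is an eigenvector of $V$ with eigenvalue at least $m/2$. So we may take $\delta=C/(\phi\sqrt s)$. The average $\bar v$ is uniform on at least $p/2$ coordinates. Lemma 3 gives an $s$-sparse $\beta$ with
$$\mathbb EL^*(P)\ge c\min(p\varepsilon^2,\ \phi^2s/\varepsilon^2)\ge cr_1 .$$
Q.E.D. □

**Proof of Theorem 2.** (a) Let $\tilde z=\tilde Z-\theta$ and $M=s^{-1}\sum_{j\in S}(1+|\tilde z_j|)$. Every fixed moment of $M$ is bounded, and $\sum_{j\in S}w_j|\theta_j|\le sM$. Since $\tau\phi s\le p$ implies $\ell s\le p$, inequality (A.7) gives $\hat\rho\le\rho_*+M$.

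*With a pilot sample.* Condition on $\tilde Z$ and use Lemma 2 with $\ell_j=\ell w_j$. The function $h(x)=\hat\rho\ell\sum_{j\in S}w_j(|\theta_j+x_j|-|x_j|)$ satisfies $|h|\le\hat\rho\ell sM$. So $D\le2\hat\rho\ell sM$.

By Hölder's inequality, $A_s\le(s/d)^{2/3}A$, and hence $\ell^2A_s\le A$. Lemma 2 gives
$$\|u\|_2^2\le C\big\{(1+\hat\rho^2M^2)A+s+\phi\log d+\hat\rho M\ell\phi s\big\}.$$
Off $S$ the $\tilde Z_j$ are standard normal, so $\mathbb EA^3\le C(d/\ell^2)^3$. By Hölder's inequality again, the risk is at most $C(p/\ell^2+\ell\phi s+s+\phi\log d)$. Each term is at most $Cp^{1/3}(\phi s)^{2/3}$.

*Without a pilot sample.* We may assume $\|z\|_\infty\le\tau$, which fails with probability at most $2d^{-20}$. Then $w_j=1/\tau$ off $S$, and $w_j|\theta_j|\le2$ on $S$. Use Lemma 2 with $\ell_j=\ell/\tau$ off $S$ and $\ell_j=0$ on $S$.

Now $h(x)=\hat\rho\ell\sum_{j\in S}w_j|\theta_j+x_j|\ge0$. The first claim of Lemma 2, applied to $x^{\hat\rho}$, gives $\|x_S^{\hat\rho}\|_2^2\le Cs\tau^2$. By (A.8),
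$$D\le\hat\rho\ell\big(2s+\sqrt s\,\|x_S^{\hat\rho}\|_2/\tau\big)\le C\hat\rho\ell s.$$
Since $A\le d\tau^2/\ell^2$ and $A_s\le s\tau^2/\ell^2$, the risk is at most $C(p\tau^2/\ell^2+\ell\phi s+s\tau^2)$. This is the stated bound.

(b) The construction places signals of unit size where response-wise weights cannot reliably recognize them. Shrinking these signals then forces a large error on other coordinates.

*Step 1: the covariance.* Put
$$m=\lfloor\phi/3\rfloor,\qquad\varepsilon=c_1\min\{1,(\phi s/p)^{1/3}\},\qquad\eta^2=\varepsilon/m,\qquad\kappa^2=1-\varepsilon^2-\eta^2,$$
where $c_1\le1/8$ is a small absolute constant chosen in Step 4. Then $\kappa^2\ge1/2$.

A block has $3m$ responses: $m$ *single* ones, and $m$ *pairs* labelled $(i+,i-)$. Let $b$ have entries $\sqrt{1-\varepsilon^2}$ on the single responses and $\eta$ on the paired ones. Let $a_i=e_{i+}-e_{i-}$, where the $e_j$ are coordinate vectors. The covariance of a block is
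$$\varepsilon^2I+bb'+\kappa^2\sum_{i=1}^ma_ia_i'. \tag{A.9}$$
This is a correlation matrix of size at most $\phi$. Let $\Sigma$ have $\lfloor p/(3m)\rfloor$ such blocks, completed by an identity block. Then $\lambda_{\max}(\Sigma)\le\phi$ and $\lambda_{\max}(\Omega)\le\varepsilon^{-2}$.

The vectors $b,a_1,\dots,a_m$ are orthogonal, and $\|b\|_2^2\ge m/2$. Projecting on their orthogonal complement shows that, for paired $j$,
$$\Omega_{jj}\ge\varepsilon^{-2}\big(\tfrac12-\eta^2/\|b\|_2^2\big)\ge\varepsilon^{-2}/4 .$$

Only the first covariate will have nonzero coefficients. Condition (2.3) separates across covariates, so from now on $\theta,z,u,g\in\mathbb R^p$ refer to that covariate, and $g=\Omega(z-u)$. Let $w_j\ge0$ now denote the right derivative at $\varepsilon$ of $P_j$, viewed as a function of $|\theta_j|$. By convexity,
$$|\hat\theta_j|\le\varepsilon\Rightarrow|g_j|\le tw_j,\qquad\hat\theta_j>\varepsilon\Rightarrow g_j\ge tw_j,\qquad\hat\theta_j>0\Rightarrow g_j\ge0. \tag{A.10}$$

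*Step 2: the signal.* Let $\gamma=(16e)^{-2}$. For each block, draw $J$ uniformly from its paired responses, and take a $\gamma$-quantile of $w_J$ under $\theta=0$. Call the $k=\lfloor s/(3m)\rfloor$ blocks with the largest quantiles *active*, and the other blocks of the form (A.9) *inactive*. Let $w_*$ be the smallest quantile of an active block. These choices are nonrandom.

In the active blocks, set $\theta_j=1$ on paired responses and $\theta_j=m/\sqrt\varepsilon$ on single ones. Set $\theta_j=0$ elsewhere. Then $\theta$ is $s$-sparse, and the inactive blocks contain at least $p/4$ paired responses.

In an inactive block, $\mathbb P(w_J\le w_*)\ge\gamma$. In an active block, $\mathbb P(w_J<w_*)\le\gamma$ under $\theta=0$. Passing from $\theta_j=0$ to $\theta_j=1$ changes the law of the observations of response $j$, pilot included, by a likelihood ratio with second moment at most $e^2$. By the Cauchy–Schwarz inequality, under the chosen $\theta$,
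$$\mathbb P(w_J<w_*)\le e\sqrt\gamma=1/16\quad\text{in each active block.} \tag{A.11}$$

*Step 3: small $t$.* Let $T$ be the set of inactive paired responses with $w_j\le w_*$ and $|(\Omega z)_j|\ge\gamma/(4\varepsilon)$. Since $(\Omega z)_j$ is normal with variance at least $\varepsilon^{-2}/4$, the second condition fails with probability at most $\gamma/2$. The expected fraction of inactive paired responses in $T$ is therefore at least $\gamma/2$. Hence the event $\mathcal E=\{|T|\ge\gamma p/16\}$ has probability at least $\gamma/4$. It depends only on the inactive blocks.

Suppose that $\mathcal E$ holds and $tw_*\le\gamma/(8\varepsilon)$. By (A.10), each $j\in T$ has either $|u_j|>\varepsilon$ or $|(\Omega u)_j|\ge\gamma/(8\varepsilon)$. Consequently
$$2\|u\|_2^2\ge\|u\|_2^2+\varepsilon^4\|\Omega u\|_2^2\ge cp\varepsilon^2. \tag{A.12}$$

*Step 4: large $t$.* Suppose that $tw_*>\gamma/(8\varepsilon)$, and restrict all vectors to one active block. Put
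$$y_i=z_{i+}+z_{i-},\qquad \Delta_i=|z_{i+}-z_{i-}|+16y_i^4/\varepsilon^2 .$$
Since $\operatorname{Var}y_i=2\varepsilon^2+4\eta^2\le6\varepsilon$, we have $\mathbb E\Delta_i\le C_0/4$ for an absolute constant $C_0$. Call the block *good* if the following three conditions hold:

1. At most $m/2$ of its paired responses have $w_j<w_*$.
2. $\sum_i\Delta_i\le C_0m$.
3. $b'z\le4\|b\|_2^2$.

By (A.11) and Markov's inequality, each of the first two fails with probability at most $1/4$. The third fails with probability at most $1/8$, because $\operatorname{Var}(b'z)\le2\|b\|_2^4$. So the block is good with probability at least $3/8$, and this event does not involve $t$.

We claim that a good block has
$$\|u\|_2^2\ge cm^2/\varepsilon. \tag{A.13}$$
This is clear if some single response has $\hat\theta_j\le0$. Otherwise $g_j\ge0$ on the single responses. Writing $x=b'g$ and $\sigma_i=g_{i+}+g_{i-}$, we then have $x\ge\eta\sum_i\sigma_i$. We show that $x\ge\gamma/(16\eta)$, and for this we may assume $\eta x\le1/4$.

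From $\hat\theta=\theta+z-\Sigma g$ and (A.9),
$$\hat\theta_{i+}+\hat\theta_{i-}=2+y_i-\varepsilon^2\sigma_i-2\eta x,$$
$$\hat\theta_{i+}-\hat\theta_{i-}=z_{i+}-z_{i-}-(\varepsilon^2+2\kappa^2)(g_{i+}-g_{i-}).$$
Let $\mu_i=t\min(w_{i+},w_{i-})$. There are three cases.

- If both estimates are at most $\varepsilon$, the first identity gives $\varepsilon^2\sigma_i\ge1+y_i\ge\frac12-16y_i^4$.
- If both exceed $\varepsilon$, then (A.10) gives $\sigma_i\ge2\mu_i$.
- If, say, $\hat\theta_{i+}>\varepsilon\ge\hat\theta_{i-}$, then $g_{i+}\ge\mu_i$. The second identity gives $g_{i+}-g_{i-}\le|z_{i+}-z_{i-}|$, so $\sigma_i\ge2\mu_i-|z_{i+}-z_{i-}|$.

In every case $\sigma_i\ge\min\{2\mu_i,1/(2\varepsilon^2)\}-\Delta_i$. All $\mu_i$ are nonnegative, and at least $m/2$ of them exceed $\gamma/(8\varepsilon)$. If $c_1\le\gamma/(16C_0)$, it follows that
$$x\ge\eta m\Big(\frac\gamma{8\varepsilon}-C_0\Big)\ge\frac{\gamma\eta m}{16\varepsilon}=\frac\gamma{16\eta}.$$
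If also $c_1\le(\gamma/128)^2$, then $x\ge8$. Therefore
$$-b'u=(\varepsilon^2+\|b\|_2^2)x-b'z\ge\|b\|_2^2\,x/2 .$$
Hence $\|u\|_2^2\ge\|b\|_2^2x^2/4\ge cm/\eta^2$, which is (A.13).

*Step 5: conclusion.* Let $K\le k$ be the number of good active blocks. It is independent of $\mathcal E$, and $\mathbb EK\ge3k/8$. On $\mathcal E$, inequalities (A.12) and (A.13) together cover every $t\ge0$, so
$$L^*(P)\ge c\,\frac Kk\,\min\big(p\varepsilon^2,\ km^2/\varepsilon\big).$$
Since $km^2\ge\phi s/36$, we obtain $\mathbb EL^*(P)\ge c\min(p\varepsilon^2,\phi s/\varepsilon)\ge cr_2$. Q.E.D. □

**Proof of Theorem 3.** Here constants depend on $H$. Put $\alpha=2H-1\in[1/2,1)$. Replacing $s$ by $\lfloor p^{1/(1+2\alpha)}\rfloor$ if that is smaller, we may assume $1\le s^{1+2\alpha}\le p$.

The spectral density of (4.1) is (Beran 1994, Chapter 2)
$$f(x)=c_H(1-\cos x)\sum_{k\in\mathbb Z}|x+2\pi k|^{-2-\alpha}.$$
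On $[-\pi,\pi]$, the function $1/f$ is $|x|^\alpha$ times a positive even Lipschitz function. So $f\ge c$, $1/f\le C|x|^\alpha$, and $1/f$ is $\alpha$-Hölder. In particular $\lambda_{\max}(\Omega)\le C$. Also $\Omega_{jj}\ge1/\Sigma_{jj}=1$.

Take a nonnegative tent-shaped sequence $v$ on $s$ consecutive indices with
$$\|v\|_1=1,\qquad\|v\|_2^2\le C/s,\qquad\sum_j(v_{j+1}-v_j)^2\le C/s^3.$$
Let $\mathcal V$ consist of its translates supported in $(p/4,3p/4]$, placed on the first covariate. There are at least $p/4$ of them, so $\|\bar v\|_2^2\le\|\bar v\|_\infty\le4/p$. By Lemma 3, it suffices to prove $\|\Omega v\|_2^2\le Cs^{-1-2\alpha}$ for $v\in\mathcal V$.

Write $\tilde v(x)=\sum_jv_je^{ijx}$, and likewise for other sequences. Let $\psi$ be the Fejér mean of $1/f$ of degree $\lceil p/4\rceil-1$. Fejér means of order $k$ approximate an $\alpha$-Hölder function uniformly within $O(k^{-\alpha})$ when $0<\alpha<1$ (Zygmund 2002, Chapter III). Hence $\|\psi-1/f\|_\infty\le Cp^{-\alpha}$.

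Define $b$ by $\tilde b=\tilde v\psi$. It is supported in $\{1,\dots,p\}$. Let $a=\Omega v$. The equation $\Sigma a=v$ says that $\tilde a$ is the orthogonal projection of $\tilde v/f$, in $L^2(f)$, on the span of $e^{ix},\dots,e^{ipx}$. That span contains $\tilde b$, so
$$c\|a-b\|_2^2\le\int|\tilde a-\tilde b|^2f\le\int|\tilde v|^2\,|1/f-\psi|^2f\le Cp^{-2\alpha}\,v'\Sigma v\le C/p .$$
By Parseval's identity and Hölder's inequality,
$$\|b\|_2^2\le C\int|\tilde v|^2|x|^{2\alpha}+\frac Cp\le C\Big(\int|\tilde v|^2\Big)^{1-\alpha}\Big(\int|\tilde v|^2x^2\Big)^{\alpha}+\frac Cp\le Cs^{-1-2\alpha}+\frac Cp .$$
Since $1/p\le s^{-1-2\alpha}$, we conclude that $\|a\|_2^2\le Cs^{-1-2\alpha}$. Q.E.D. □
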